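# STOCHASTIC CONVEX PROGRAMMING: THE LIMITS OF A FINITE-DIMENSIONAL FIRST STAGE

Claude

*Autonomous unpublished manuscript*

**The optimal value of a two-stage stochastic convex program with compact decision sets is studied as a function of a random demand in $[0,1]^m$. By a theorem of Rockafellar and Wets, this function is convex and weak\* lower semicontinuous. It is shown to obey an exchange inequality as well. That inequality determines the exact distance from any monotone, convex, weak\* lower semicontinuous, Lipschitz functional to the set of optimal value functions. A sharp barrier to reducing the number of first-stage variables is then derived, for nonatomic probability spaces and value functions with Lipschitz constant 1 in $\mathscr L^\infty$. If only the demand is random, a first stage whose dimension depends on $m$ and the accuracy alone reproduces the value function up to a factor 2 in the demand. No smaller factor is possible, even with integer first-stage variables. Without rescaling of the demand, the worst uniform error tends, as the dimension grows, to $1/8$ for $m=1$ and to $1/4$ for $m\ge2$. With a random technology matrix it is $1/2$, the error of a constant.**

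**1. Introduction.** Fix a probability space $(S,\Sigma,\sigma)$, with expectation $E$, and an integer $m\ge1$. Let $Z\subset\mathscr L^\infty_m$ consist of the functions with values in $[0,1]^m$. Its elements will be called *demands*. We consider the model of Rockafellar and Wets [14], with a demand $z$ perturbing $m$ of the second-stage constraints. Thus $x_1\in R^{n_1}$ must satisfy

$$x_1\in C_1,\qquad f_{1i}(x_1)\le0\quad(1\le i\le m_1),\tag{1.1}$$

and $x_2\in\mathscr L^\infty_{n_2}$ must satisfy, almost surely, $x_2(s)\in C_2$ and

$$f_{2i}(s,x_1,x_2(s))\le\begin{cases}-z_i(s),&1\le i\le m,\\ 0,&m<i\le m_2.\end{cases}\tag{1.2}$$

The *perturbation function* $\Phi(z)$ is the infimum, under these constraints, of

$$f_{10}(x_1)+E f_{20}(s,x_1,x_2(s)).\tag{1.3}$$

The word *program* will always imply the hypotheses of [14, Theorem 3]. The sets $C_1,C_2$ are nonempty, compact and convex. All the functions are finite and convex in the decision variables. As functions of $s$, $f_{20}$ is summable and the other $f_{2i}$ are bounded and measurable. A program has *fixed data* if these functions do not depend on $s$. We write $\mathscr P_n$ for the set of perturbation functions, finite on $Z$, of programs with $n_1\le n$. No bound is placed on $n_2$, $m_1$ or $m_2$.

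Theorem 3 of [14] states that the infimum is attained and that $\Phi$ is convex and weak\* lower semicontinuous. This is what yields min = sup with multipliers in $\mathscr L^1$. Clearly $\Phi$ is also nondecreasing. If the demand $(1+\delta)\mathbf 1$ can be met for some $\delta>0$, where $\mathbf 1=(1,\dots,1)$, convexity makes $\Phi$ Lipschitz on $Z$. We normalize the constant and let $\mathscr K$ be the class of nondecreasing, convex, weak\* lower semicontinuous $\psi:Z\to R$ such that

$$|\psi(z)-\psi(z')|\le\max_i\|z_i-z_i'\|_\infty .$$

How much can be added to the conclusion of that theorem? To measure this, put

$$d_n(\psi)=\inf_{\Phi\in\mathscr P_n}\ \sup_{z\in Z}|\Phi(z)-\psi(z)|,\qquad d(\psi)=\lim_{n\to\infty}d_n(\psi).$$

In §2 we find one further property of perturbation functions and show that it determines $d(\psi)$ for every $\psi\in\mathscr K$. From §3 on, $\sigma$ is nonatomic. For $\psi\in\mathscr K$ depending only on the distribution of $z$, the property then amounts to concavity in that distribution.

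The main result, in §4, concerns the replacement of a program with fixed data and perturbation function $\psi\in\mathscr K$ by a program with a smaller first stage, so that

$$\psi(\theta z)-\varepsilon\le\Phi(z)\le\psi(z)\qquad\text{for all }z\in Z.\tag{1.4}$$

For $1/2\le\theta\le1$, define

$$e_1(\theta)=\frac{(2\theta-1)^2}{4\theta},\qquad e_m(\theta)=\theta-\frac12\quad(m\ge2).\tag{1.5}$$

If $\varepsilon>e_m(\theta)$, a number of first-stage variables independent of $\psi$ suffices. If $\varepsilon<e_m(\theta)$, no such number exists, even for linear programs. In §5 an example shows that with random data nothing improves on a constant $\Phi$ in the worst case.

Later work on duality, such as that of Pennanen and Perkkiö [11], [12], has greatly weakened the hypotheses under which the perturbation function is closed. We know of no converse in that literature. Optimal values of two-stage linear programs serve as risk measures in Eichhorn and Römisch [4]. The closest lower bounds that we know are those of Frongillo and Kash [6] and of Finocchiaro, Frongillo and Waggoner [5], on the dimension of a loss minimization from which a statistic can be recovered exactly. Here the error stays above a fixed constant whatever dimension is prescribed, and the best constant is found. In the positive direction, Gopalan, Okoroafor, Raghavendra, Shetty and Singhal [7] show that about $\varepsilon^{-2/3}$ statistics suffice for accuracy $\varepsilon$ with uniformly Lipschitz convex losses on an interval. Our barrier depends on the $\mathscr L^\infty$–$\mathscr L^1$ pairing chosen in [14]. As shown at the end of §4, it disappears if the Lipschitz bound is taken in $\mathscr L^p$ with $p<\infty$.

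The pairing will be used in the following form. Let $Y_+$ be the nonnegative cone of $\mathscr L^1_m$. For $\psi\in\mathscr K$,

$$\psi(z)=\sup_{y\in Y_+}\{E\,y\cdot z-\psi^*(y)\},\qquad \psi^*(y)=\sup_{z\in Z}\{E\,y\cdot z-\psi(z)\}.\tag{1.6}$$

This is the biconjugate theorem, combined with the inequality $\psi^*(y^+)\le\psi^*(y)$, which follows from monotonicity.

**2. The exchange inequality.** Let $z^1,\dots,z^k$ be demands, repetitions being allowed, and let $\tau_1,\dots,\tau_k:S\to\{1,\dots,k\}$ be measurable. We say that the demands

$$\tilde z^i(s)=z^{\tau_i(s)}(s),\qquad i=1,\dots,k,$$

arise by an *exchange*. Let $\Delta(s)$ be the fraction of the indices $1,\dots,k$ which do not occur among the $\tau_i(s)$. Thus $\Delta=0$ when the demands are merely permuted in each scenario.

For $\eta,M\ge0$, a set $W\subset Z$ is *$(\eta,M)$-stable* for $\psi$ if every exchange among members of $W$ satisfies

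$$\frac1k\sum_i\psi(\tilde z^i)\le\frac1k\sum_i\psi(z^i)+\eta+M\,E\Delta.\tag{2.1}$$

The *exchange defect* $\chi(\psi)$ is the infimum of the $\eta$ such that, for some $M$, the set $Z$ is a finite union of $(\eta,M)$-stable sets. Condition (2.1) is of the same kind as cyclic monotonicity [13] and the cancellation conditions for additive utility [15].

Throughout, $L\ge2$ is an integer and $\rho=1-1/L$. The treatment of integer variables in the next result adapts the parity argument of Lubin, Vielma and Zadik [9].

PROPOSITION 1. *There is a number $N(n,L)$ with the following property. For every $\Phi\in\mathscr P_n$ there are $M\ge0$ and a partition of $Z$ into at most $N(n,L)$ sets, such that every exchange within one set satisfies*

$$\frac1k\sum_i\Phi(\rho\tilde z^i)\le\frac\rho k\sum_i\Phi(z^i)+\frac{\Phi(\mathbf 1)+1}{L}+M\,E\Delta.\tag{2.2}$$

*This remains true if some first-stage variables are required to be integers.*

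*Proof.* For each $z$ fix an optimal solution, and call its first-stage part $x(z)$. Integer variables take only finitely many values, so they do not affect attainment.

First divide $Z$ according to the residues modulo $L\cdot(n+1)!$ of the integer variables in $x(z)$. Consider one part. Let $X$ be the corresponding set of points $x(z)$, and let $\nu\le n$ be the dimension of its affine hull. Since $X$ is bounded, we can choose $v_0,\dots,v_\nu\in X$ spanning a simplex whose volume is at least half the supremum of such volumes. Replacing $v_i$ by $x$ multiplies the volume by the absolute value of the $i$th barycentric coordinate of $x$. Hence these coordinates lie in $[-2,2]$ on $X$.

Subdivide the part so that each barycentric coordinate of $x(z)$ varies by at most $1/(L(\nu+1))$ on each piece. The total number of pieces is bounded in terms of $n$ and $L$.

Let $W$ be a piece, let $x^0=x(z^0)$ for some $z^0\in W$, and let $\bar v$ be the centroid of the simplex. Put

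$$x^*=\rho x^0+\frac{\bar v}{L}=x^0+\frac1{L(\nu+1)}\sum_i(v_i-x^0).$$

This point meets the integrality requirements. For $z\in W$ we have

$$x^*=\rho x(z)+\hat x/L,\qquad \hat x=\bar v+(L-1)(x^0-x(z)).$$

The barycentric coordinates of $\hat x$ are nonnegative. So $x^*$ is a convex combination of $x(z)$, with weight $\rho$, and the $v_i$. Take the same combination of the corresponding optimal solutions. The result has first stage $x^*$, is feasible for the demand $\rho z$, and has expected cost at most $\rho\Phi(z)+\Phi(\mathbf 1)/L$.

There is a summable function $a$ with $|f_{10}+f_{20}|\le a(s)$ on $C_1\times C_2$. Indeed, a convex function on a cube is bounded above by its maximum at the vertices, and below by twice its central value minus that maximum.

Now consider an exchange within $W$. The solutions just constructed share their first stage. Using at $s$ the recourse constructed for $z^{\tau_i(s)}$, we therefore obtain a solution feasible for $\rho\tilde z^i$. In the sum of the $k$ costs at $s$, this replaces $k\Delta(s)$ terms by others, so the average increases by at most $2a(s)\Delta(s)$. Choosing $M$ with $E(2a-M)^+\le1/L$ gives (2.2).

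PROPOSITION 2. *Let $\psi\in\mathscr K$, and let $W\ne\emptyset$ be $(\eta,M)$-stable. Then there exist a constant $\kappa$, measurable functions $c_z$ $(z\in W)$ with $|c_z|\le\kappa$, and a function $g$ on $S\times R^m_+$, measurable in $s$ and continuous in $y$, with $|g(s,y)|\le\kappa+|y|_1$, such that*

$$Ec_z\le\psi(z)+\eta\qquad(z\in W),\tag{2.3}$$

$$\text{almost surely,}\quad y\cdot z(s)-c_z(s)\le g(s,y)\ \text{ for all }y\ge0\qquad(z\in W),\tag{2.4}$$

$$Eg(s,y(s))\le\psi^*(y)\qquad(y\in Y_+).\tag{2.5}$$

*Proof.* Take $\kappa=M+\eta+\sup|\psi|$. Given $z^1,\dots,z^r\in W$ and a measurable $\tau:S\to\{1,\dots,r\}$, write $z^\tau(s)=z^{\tau(s)}(s)$. We first find functions $c_z$ satisfying (2.3) and all the inequalities

$$\psi(z^\tau)\le\sum_{j=1}^r\int_{\{\tau=j\}}c_{z^j}\,d\sigma.\tag{2.6}$$

These conditions are closed in a product of weak\* compact balls of $\mathscr L^\infty$, so it suffices to satisfy finitely many at a time. We may thus fix distinct $z^1,\dots,z^r$ and a finite partition of $S$, and let $\tau$ range over the maps constant on its cells.

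Let $b_1,\dots,b_r$ range over the $[0,M]$-valued functions constant on the cells, and put $b_\tau(s)=b_{\tau(s)}(s)$. By the minimax theorem,

$$\min_b\max_{j,\tau}\,[\psi(z^\tau)-\psi(z^j)+Eb_j-Eb_\tau]\tag{2.7}$$

equals the maximum, over probability vectors $p$ on the pairs $(j,\tau)$, of

$$\sum_{j,\tau}p_{j\tau}[\psi(z^\tau)-\psi(z^j)]-M\,E\sum_l(\alpha_l-\alpha_l'(s))^+ .\tag{2.8}$$

Here $\alpha_l=p\{j=l\}$ and $\alpha'_l(s)=p\{\tau(s)=l\}$, and we have used the fact that both vectors have sum 1.

We claim that (2.8) is at most $\eta$. By continuity we may assume that $p$ is strictly positive and rational, with denominator $k$. List each pair $(j,\tau)$ exactly $kp_{j\tau}$ times. The listed demands $z^\tau$ arise from the listed demands $z^j$ by an exchange. At $s$, there are $k\alpha_l\ge1$ copies of $z^l$ available and $k\alpha_l'(s)$ required. Using distinct copies for as long as possible gives $\Delta(s)=\sum_l(\alpha_l-\alpha'_l(s))^+$. The claim now follows from (2.1).

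Let $b$ attain the minimum in (2.7), and put

$$\beta=\max_\tau[\psi(z^\tau)-Eb_\tau],\qquad c_{z^j}=\beta+b_j .$$

Then (2.3) and (2.6) hold for the chosen finite system. Also $\psi(z^j)-M\le\beta\le\psi(z^j)+\eta$, so $|c_{z^j}|\le\kappa$. This establishes the existence of the $c_z$.

Next choose a sequence $z^1,z^2,\dots$ in $W$ which, for every rational $y\ge0$, realizes the essential supremum of the family $y\cdot z-c_z$, $z\in W$. With representatives satisfying their bounds everywhere, set

$$g(s,y)=\sup_j\,[y\cdot z^j(s)-c_{z^j}(s)].$$

This function is Lipschitz in $y$, so (2.4) holds. For $y\in Y_+$, let $\tau(s)$ be the first index maximizing $y(s)\cdot z^j(s)-c_{z^j}(s)$ over $j\le r$. By (2.6), the expectation of that maximum is at most $E\,y\cdot z^\tau-\psi(z^\tau)\le\psi^*(y)$. Monotone convergence as $r\to\infty$ gives (2.5).

THEOREM 1. *For every $\psi\in\mathscr K$,*

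$$d(\psi)=\tfrac12\chi(\psi).$$

*In particular, a functional in $\mathscr K$ is a uniform limit of perturbation functions if and only if its exchange defect is zero.*

*Proof.* Suppose that $\Phi\in\mathscr P_n$ and $|\Phi-\psi|\le\varepsilon$. We have $\psi(z)\le\psi(\rho z)+1/L$ and $\psi(\mathbf 1)\le\psi(z)+1$. Hence the sets in Proposition 1 are $(2\varepsilon+3/L,M)$-stable for $\psi$. Letting $L\to\infty$, we obtain $\chi(\psi)\le2d(\psi)$.

Conversely, suppose that $Z$ is the union of nonempty $(\eta,M)$-stable sets $W_1,\dots,W_n$. Let $g_1,\dots,g_n$ be given by Proposition 2, with a common $\kappa$. Define a program whose first-stage variable $x$ lies in the unit simplex of $R^n$ and whose recourse is $(t,r)\in[0,1]^m\times[-\kappa,\kappa]$. The cost is $r$, and the constraints are $t\ge z(s)$ and

$$\sup_{y\ge0}\ \frac{y\cdot t-r-\sum_jx_jg_j(s,y)}{1+|y|_1}\le0.\tag{2.9}$$

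The left side of (2.9) is everywhere finite and convex in $(x,t,r)$, and it is bounded and measurable in $s$. The standing hypotheses therefore hold.

If $z\in W_j$, the $j$th vertex of the simplex, with recourse $(z,c_z)$, is feasible by (2.4). Thus $\Phi(z)\le\psi(z)+\eta$. On the other hand, by (2.5), any feasible solution satisfies $Er\ge E\,y\cdot z-\psi^*(y)$ for all $y\in Y_+$. Thus $\Phi(z)\ge\psi(z)$ by (1.6). Subtracting $\eta/2$ from the cost, we get $d_n(\psi)\le\eta/2$.

**3. Functionals of the distribution of demand.** *From now on $\sigma$ is nonatomic.* Call $\psi$ *law-invariant* if $\psi(z)$ depends only on the distribution of $z$. Let $\mathscr K_0$ consist of the law-invariant $\psi\in\mathscr K$ which are concave on the set of finitely supported distributions.

For a program with fixed data, [14, Theorems 1 and 2] give $\Phi(z)=\min_{x_1}E\,q(x_1,z(s))$, where $q(x_1,t)$ is the least total cost of meeting the demand $t$ after choosing $x_1$. Hence $\Phi\in\mathscr K_0$ whenever $\Phi\in\mathscr K$. The link between an earlier decision and this kind of concavity is classical; see Machina [10], where the decision set is unrestricted. The concavity does not follow from convexity in $z$ [1].

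Let $T=\{0,1/L,\dots,1\}^m$. Write $\hat z$ for the result of rounding the coordinates of $z$ up to $T$.

PROPOSITION 3. *Let $h_1,\dots,h_n:T\to R\cup\{+\infty\}$ be finite at $0$. Suppose that $\omega\in\mathscr K$ satisfies $\omega(z)\le Eh_j(z)$ for all $j$ and all $T$-valued demands $z$. Then there is a linear program with fixed data and $n$ first-stage variables such that*

$$\omega(z)\le\Phi(z)\le\min_jEh_j(\hat z)\qquad(z\in Z).$$

*Proof.* Let $x$ range over the unit simplex. Introduce recourse variables $\xi_{jt}\in[0,1]$ for the pairs with $h_j(t)<\infty$. Minimize $E\sum\xi_{jt}h_j(t)$ subject to

$$\sum_t\xi_{jt}(s)=x_j\quad(1\le j\le n),\qquad \sum_{j,t}\xi_{jt}(s)\,t\ge z(s).$$

The upper bound follows by taking $x$ to be a vertex. For the lower bound, fix $y\in Y_+$, and let $t^j(s)$ be a measurable maximizer of $y(s)\cdot t-h_j(t)$ over $T$. Every feasible solution satisfies

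$$E\,y\cdot z-E\sum_{j,t}\xi_{jt}h_j(t)\le\sum_jx_jE[y\cdot t^j-h_j(t^j)]\le\omega^*(y).$$

Now apply (1.6).

PROPOSITION 4. *Let $\psi\in\mathscr K_0$ and $\psi(0)=0$. There is a finite family $\mathscr H$ of nondecreasing functions $h:T\to\{0,1/L,2/L,\dots\}\cup\{+\infty\}$, with $h(0)\le1$, such that for all $T$-valued demands $z$,*

$$\psi(z)\le\min_{h\in\mathscr H}Eh(z)\le\psi(z)+1/L.\tag{3.1}$$

*Proof.* A distribution $\mu$ on $T$ lies in the relative interior of the simplex of distributions carried by its support. The concave function $\psi$ has an affine majorant on that simplex which is exact at $\mu$. Write the majorant as $Eh(z)$, and set $h=+\infty$ off the support. Then $\psi(z)\le Eh(z)$ for every $T$-valued $z$, with equality when $z$ has distribution $\mu$. Since $0\le\psi\le1$, we have $h\ge0$ and $\min h\le1$.

Replace $h(t)$ by $\min\{h(t'):t'\in T,\ t'\ge t\}$. The majorization persists, because $\psi$ is nondecreasing. Then round the values up to multiples of $1/L$. As $\mu$ varies, we get a family with all the required properties except finiteness.

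Dickson's lemma [3] says that a set of nonnegative integer vectors of a given length has only finitely many minimal elements. Apply it separately to the functions with each possible effective domain, and retain the minimal ones.

THEOREM 2. *Let $\sigma$ be nonatomic and let $\psi\in\mathscr K$ be law-invariant. Then $d(\psi)=0$ if and only if $\psi\in\mathscr K_0$. In that case the approximating programs can be taken linear, with fixed data.*

*Proof.* If $\psi\in\mathscr K_0$, we may assume $\psi(0)=0$. Propositions 3 and 4 then give a linear program with $\psi\le\Phi\le\psi+2/L$.

Conversely, let $d(\psi)=0$ and $\eta>0$. By Theorem 1, finitely many nonempty $(\eta,M)$-stable sets $W_j$ cover $Z$. Take $g_j$ from Proposition 2. Given finitely valued demands $z^1,z^2$, choose $y^1,y^2\in Y_+$ attaining the suprema in (1.6) to within $\eta$. By (2.5), the summable functions

$$u_j^i(s)=y^i(s)\cdot z^i(s)-g_j(s,y^i(s))$$

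satisfy $Eu^i_j\ge\psi(z^i)-\eta$.

Let $0<\alpha<1$. Lyapunov's convexity theorem provides a set $A$ such that $\int_Au\,d\sigma=\alpha Eu$ whenever $u$ is one of the $u^i_j$ or the indicator of a level set of $z^1$ or $z^2$. Put $z=z^1$ on $A$ and $z=z^2$ elsewhere. The distribution of $z$ is the mixture of those of $z^1,z^2$ with weights $\alpha,1-\alpha$. If $z\in W_j$, then (2.3) and (2.4) yield

$$\psi(z)+\eta\ge\int_Au^1_j\,d\sigma+\int_{S\setminus A}u_j^2\,d\sigma\ge\alpha\psi(z^1)+(1-\alpha)\psi(z^2)-\eta .$$

Letting $\eta\to0$ proves the concavity.

**4. Reduction of the first stage.** Dickson's lemma gives no bound on the size of $\mathscr H$. We now determine what must be given up to obtain one.

For functions $v,h$ on $T$, write $P(v,h)=\{t\in T:v(t)\le h(t)\}$. The next proposition and its proof are a variant of the argument of Alon, Brightwell, Kierstead, Kostochka and Winkler [2] for majority tournaments.

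PROPOSITION 5. *There is a number $D$, depending only on $|T|$, with the following property. Let $\mathscr G$ be a finite family of extended-real functions on $T$. Let $\mathscr W$ be a collection of subsets of $T$ which contains at least one of $P(v,h)$ and $P(h,v)$ for all $v,h\in\mathscr G$. Then there is $V\subset\mathscr G$, with $|V|\le D$, such that every $h\in\mathscr G$ has $P(v,h)\in\mathscr W$ for some $v\in V$.*

*Proof.* Let $A_{vh}$ be 1 if $P(v,h)\in\mathscr W$, and 0 otherwise. Since $A_{vh}+A_{hv}\ge1$, every probability vector $p$ has $p\cdot Ap\ge1/2$. By the minimax theorem, there is a probability on $\mathscr G$ giving mass at least $1/2$ to each of the sets $U_h=\{v:A_{vh}=1\}$.

The intersection of $U_h$ with $k$ given functions is determined by the position of $h(t)$ among their $k$ values, for each $t$. There are thus at most $(k+1)^{|T|}$ such intersections. Hence the Vapnik–Chervonenkis dimension of the system $\{U_h\}$ is bounded in terms of $|T|$.

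The net theorem [8] states that, for a set system on a finite probability space, all members of mass at least $1/2$ can be met by a set whose size is bounded in terms of that dimension alone. Such a set serves as $V$.

For $P\subset T$ with $0\in P$, define $\pi_P:T\to P$ as follows. If $m=1$, let $\pi_P(t)$ be the largest element of $P$ not exceeding $t$. If $m\ge2$, let $\pi_P(t)=t$ for $t\in P$, and $\pi_P(t)=0$ otherwise. In both cases $\pi_P(t)\le t$.

PROPOSITION 6. *Let $1/2\le\theta\le1$, $P\cup P'=T$ and $0\in P\cap P'$. Then there is $\lambda\in[0,1]$ such that*

$$\lambda\pi_P(t)+(1-\lambda)\pi_{P'}(t)\ge\theta t-e_m(\theta)\mathbf 1\qquad(t\in T).\tag{4.1}$$

*Proof.* For $m\ge2$ take $\lambda=1/2$. The left side is then at least $t/2$.

Let $m=1$, and note that

$$e:=e_1(\theta)=\max_a\,[(2\theta-1)a-\theta a^2].\tag{4.2}$$

For $u<t$ put

$$\ell(u,t)=\theta-\frac{(1-\theta)u+e}{t-u},$$

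so that $\ell(u,t)\le1$. Inequality (4.1) is automatic on $P\cap P'$. At $t\notin P'$ it reads $\lambda\ge\ell(u,t)$, where $u=\pi_{P'}(t)$. At $t'\notin P$ it reads $1-\lambda\ge\ell(u',t')$, where $u'=\pi_P(t')$. It is therefore enough to show that $\ell(u,t)+\ell(u',t')\le1$ for every such pair.

The intervals $(u,t]$ and $(u',t']$ are disjoint, for otherwise $\min(t,t')$ would belong to neither $P$ nor $P'$. Let $a$ be the length of the lower interval. The upper one has left endpoint at least $a$ and length at most $1-a$. Hence

$$\ell(u,t)+\ell(u',t')-1\le2\theta-1-\frac ea-\frac{(1-\theta)a+e}{1-a}=\frac{(2\theta-1)a-\theta a^2-e}{a(1-a)},$$

which is nonpositive by (4.2).

THEOREM 3. *Let $\sigma$ be nonatomic and $1/2\le\theta\le1$.*

(a) *If $\varepsilon>e_m(\theta)$, there is $n=n(m,\theta,\varepsilon)$ such that, for every $\psi\in\mathscr K_0$, some linear program with fixed data and at most $n$ first-stage variables satisfies* (1.4).

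(b) *If $0\le\varepsilon<e_m(\theta)$, then for every $n$ there is a linear program with fixed data, with perturbation function $\psi\in\mathscr K_0$, for which no $\Phi\in\mathscr P_n$ satisfies* (1.4). *This remains true if the program defining $\Phi$ may have integer first-stage variables.*

*Proof of* (a). Write $e=e_m(\theta)$, choose $L$ with $4/L\le\varepsilon-e$, and assume $\psi(0)=0$. Divide the family $\mathscr H$ of Proposition 4 into at most $L+1$ groups according to the value $h(0)$. Fix a group $\mathscr G$. For $v,h\in\mathscr G$, the sets $P(v,h)$ and $P(h,v)$ contain $0$ and cover $T$.

For $P\ni0$ define a vector $H_P$, indexed by $T\times\{1,\dots,m\}$, by

$$H_P(t,i)=\pi_P(t)_i-\theta t_i+e .$$

Its entries have absolute value at most 2. If $w$ is a probability vector on this index set, Proposition 6 shows that the collection $\mathscr W_w=\{P\ni0:w\cdot H_P\ge0\}$ satisfies the hypothesis of Proposition 5.

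Apply that proposition to each $w$ in a fixed finite $(1/L)$-net of the probability simplex, in the $\ell^1$ norm. Let $V$ be the union of the sets obtained. Its size is bounded in terms of $m$ and $L$. For every $h\in\mathscr G$ and every probability vector $w$,

$$\max_{v\in V}\,w\cdot H_{P(v,h)}\ge-2/L .$$

Fix $h$ and abbreviate $\pi_{P(v,h)}$ to $\pi_v$. By the minimax theorem, there is a probability vector $(\lambda_v)_{v\in V}$ with

$$\sum_v\lambda_v\pi_v(t)\ge\theta t-(e+2/L)\mathbf 1\qquad(t\in T).\tag{4.3}$$

Define

$$\underline h(t)=\max_{v\in V}v(\pi_v(t)).$$

Then $\underline h\le h$, because $v(\pi_v(t))\le h(\pi_v(t))\le h(t)$. For a $T$-valued demand $z$, (3.1) gives $\psi(\pi_v(z))\le E\underline h(z)$ for all $v\in V$. Using (4.3) with the monotonicity, Lipschitz bound and convexity of $\psi$, we obtain

$$\psi(\theta z)-e-2/L\le\psi\Big(\sum_v\lambda_v\pi_v(z)\Big)\le E\underline h(z).$$

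The function $\underline h$ is determined by the sets $P(v,h)$, $v\in V$. Each group thus yields at most $2^{|T||V|}$ such functions, and their total number is bounded in terms of $m$ and $L$. Apply Proposition 3 to all of them, with $\omega(z)=\psi(\theta z)-e-2/L$. The resulting program satisfies

$$\psi(\theta z)-e-2/L\le\Phi(z)\le\psi(\hat z)+1/L\le\psi(z)+2/L .$$

Subtracting $2/L$ from its cost gives (1.4).

*Proof of* (b). Here $\theta>1/2$. Choose $L$ with $8/L<e_m(\theta)-\varepsilon$, and an integer $K>N(n,L)$. If $m\ge2$, let $b,b'$ be the first two unit vectors. If $m=1$, let $b=a$ and $b'=1-a$, where $a=1-1/(2\theta)$ attains the maximum in (4.2). Put

$$p_i=L^{2i},\qquad p_i'=L^{4K+2-2i},\qquad i=1,\dots,K.$$

In the first stage one buys a reserve $c\in[0,1]$ and selects a probability vector $x$ over $K$ supply contracts. Contract $i$ offers the bundle $b$ at price $p_i$ and the bundle $b'$ at price $p'_i$. The two price lists rank the contracts in opposite orders. The program is to minimize

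$$c+E\sum_i(p_i\xi_i+p_i'\xi_i')$$

subject to

$$0\le\xi_i(s),\,\xi_i'(s)\le x_i,\qquad c\mathbf 1+b\sum_i\xi_i(s)+b'\sum_i\xi_i'(s)\ge z(s).\tag{4.4}$$

Its perturbation function satisfies $0\le\psi\le1$. An increase of at most $\delta$ in the demand is met by raising $c$ to $\min(1,c+\delta)$. Hence $\psi\in\mathscr K_0$.

Let $z^j$ equal $b$ with probability $1/(Lp_j)$, equal $b+b'$ with probability $1/(Lp_j')$, and vanish otherwise. Using contract $j$ alone, with $c=0$, we find

$$\psi(z^j)\le\frac1L+\frac{p_j+p_j'}{Lp_j'}\le\frac3L.\tag{4.5}$$

Now let $j<l$, and let the distribution of $\tilde z$ be the equal mixture of those of $z^j$ and $z^l$. We claim that

$$\psi(\theta\tilde z)\ge e_m(\theta)-2/L.\tag{4.6}$$

Take an optimal solution for $\theta\tilde z$. Its cost is at most 1. Put $F=\sum_{i\le j}x_i$.

The event $\{\tilde z=b\}$ has probability at least $1/(2Lp_j)$. The variables $\xi_i$ with $i>j$, and all the $\xi_i'$, have prices at least $L^2p_j$. So their sum has conditional mean at most $2/L$ on this event.

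Similarly, the event $\{\tilde z=b+b'\}$ has probability at least $1/(2Lp_l')$, and the $\xi_i'$ with $i\le j$ have prices at least $L^2p_l'$. Their sum has conditional mean at most $2/L$ on this second event.

Averaging (4.4) over each event gives

$$\theta b\le(c+2/L)\mathbf 1+Fb,\qquad \theta(b+b')\le(c+2/L)\mathbf 1+b+(1-F)b'.$$

If $m\ge2$, add the first coordinate of the first inequality to the second coordinate of the second. This gives $c+2/L\ge\theta-1/2$. If $m=1$, combine the inequalities with weights $1-a$ and $a$. This gives $c+2/L\ge(2\theta-1)a-\theta a^2=e_1(\theta)$. Since the cost is at least $c$, (4.6) follows.

Suppose that a program with at most $n$ first-stage variables satisfies (1.4). Two of the demands, say $z^j$ and $z^l$ with $j<l$, lie in the same set of the partition in Proposition 1. Interchange them on an event of probability $1/2$ independent of the pair. This exchange has $\Delta=0$, and both resulting demands have the mixed distribution.

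By (1.4) and (4.5), the right side of (2.2) is at most $5/L$. By (1.4), (4.6) and the Lipschitz bound, the left side is at least $e_m(\theta)-3/L-\varepsilon$. Thus $e_m(\theta)-\varepsilon\le8/L$, contrary to the choice of $L$.

COROLLARY. *Let $\sigma$ be nonatomic and $0<\theta\le1$. Inequality* (1.4) *can be achieved for every $\varepsilon>0$, with a first-stage dimension independent of $\psi\in\mathscr K_0$, if and only if $\theta\le1/2$. Moreover,*

$$\lim_{n\to\infty}\ \sup_{\psi\in\mathscr K_0}d_n(\psi)=\begin{cases}1/8,&m=1,\\ 1/4,&m\ge2,\end{cases}$$

*although $d_n(\psi)\to0$ for each $\psi\in\mathscr K_0$.*

*Proof.* On $[1/2,1]$, the function $e_m$ vanishes only at $1/2$. Smaller values of $\theta$ are covered by monotonicity. Next, $|\Phi-\psi|\le\delta$ holds exactly when $\Phi-\delta$ satisfies (1.4) with $\theta=1$ and $\varepsilon=2\delta$. The limit is therefore $e_m(1)/2$. The last assertion follows from Theorem 2.

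The dimension obtained in Theorem 3(a) is very large, and we have not tried to optimize it. Nothing is asserted at the endpoint $\varepsilon=e_m(\theta)$.

To see the role of the norm, suppose that $\psi\in\mathscr K_0$, $\psi(0)=0$, has Lipschitz constant 1 for the norm $(E\max_i|z_i|^p)^{1/p}$, where $1\le p<\infty$. Let $\Lambda\ge1+L^p$ be an integer and $h\in\mathscr H$. Given a $T$-valued demand $z$, replace it by $0$ on $A=\{h(z)>\Lambda\}$ and apply (3.1). This yields

$$\psi(z)\le E\min(h(z),\Lambda)-L^p\sigma(A)+\sigma(A)^{1/p}\le E\min(h(z),\Lambda)+1/L .$$

There are at most $(L\Lambda+1)^{|T|}$ functions $\min(h,\Lambda)$. By Proposition 3, $d_n(\psi)$ tends to zero uniformly over this smaller class. So the barrier is absent for every finite $p$.

**5. An example.** We show finally that the properties supplied by the duality theorem of [14] do not by themselves ensure any nontrivial approximation. The same construction shows that Theorem 3(a) does not extend to random data. We take $m=1$; additional coordinates of the demand can be ignored.

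Partition $S$ into sets $S_{Bj}$ of positive measure, indexed by the finite nonempty sets $B$ of positive integers and the elements $j\in B$. Define

$$\psi(z)=\sup_B\ \frac1{|B|}\sum_{j\in B}\ \operatorname*{ess\,sup}_{S_{Bj}}z .\tag{5.1}$$

This is a supremum of expectations with respect to probability densities, so $\psi\in\mathscr K$. Let $z^{kj}$ be the indicator of the union of the sets $S_{Bj}$ with $|B|=k$ and $B\ni j$. Then $\psi(z^{kj})=1/k$.

Suppose that $\Phi\in\mathscr P_n$ satisfies (1.4), where $0<\theta\le1$. Fix $k$ and $L$. Among the demands $z^{kj}$ with $j\le kN(n,L)$, there are $k$ in one set of the partition in Proposition 1. Let $B$ be the set of their indices $j$.

Choose a measurable $\gamma:S\to\{1,\dots,k\}$ taking every value with positive probability on each $S_{Bj}$, $j\in B$. Exchange the $k$ demands by the rule $\tau_i(s)=i+\gamma(s)$ modulo $k$. Then $\Delta=0$, and each $\tilde z^i$ equals 1 on a subset of positive measure of every $S_{Bj}$, $j\in B$. Hence $\psi(\theta\rho\tilde z^i)=\theta\rho$, and (2.2) gives

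$$\varepsilon\ge\theta-\frac1k-\frac3L.\tag{5.2}$$

As $k$ and $L$ are arbitrary, $\varepsilon\ge\theta$. But for any functional in $\mathscr K$, the constant $\Phi=\psi(0)$ already satisfies (1.4) with $\varepsilon=\theta$. In particular, for (5.1),

$$d_n(\psi)=1/2\qquad\text{for every }n.$$

For given $n$, $k$ and $L$, the proof of (5.2) uses only the $k$-element subsets $B$ of $\{1,\dots,kN(n,L)\}$. Partition $S$ into just the corresponding finitely many cells. Then (5.1) becomes the optimal value of the following linear program, with first-stage variables $c,x_{Bj}\in[0,1]$: minimize $c$ subject to

$$c\ge\frac1k\sum_{j\in B}x_{Bj}\quad\text{for all }B,\qquad \sum_{B,j}1_{S_{Bj}}(s)\,x_{Bj}\ge z(s)\quad\text{almost surely}.$$

Apart from the demand, only the technology matrix is random. For every $n$, the supremum of $d_n(\psi)$ over these linear programs is $1/2$.
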